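# Converting Concatenations to Numbers: A Dichotomy for String Theories with Regular Membership Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular membership predicates and linear arithmetic remain decidable when either concatenation or string-number conversion is added, but not when both are. We ask which concatenations may be converted to numbers. Working over the binary alphabet, we fix a finite set of patterns to be converted, together with a side condition on the languages and lengths of their variables. The input may also convert fresh variables and impose any membership, length and linear constraints. For complement-free regular expressions, every such fragment with a satisfiable side condition is either PSPACE-complete or undecidable. When the side condition only assigns a regular domain to each variable, two counting conditions tell which case applies. For unconstrained variables, the formulae satisfying these conditions form a syntactic class whose satisfiability problem is EXPSPACE-complete.

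## 1 Introduction

String solvers decide quantifier-free formulae that describe how a program builds and tests its strings. Programs often read strings as numbers, so several solvers support string-number conversion [2, 12]. Frequently the converted string has just been assembled from parts. Consider a routine that receives the two fields of a price and computes `parseInt(units + cents)`. A validation step may also inspect `parseInt(cents)`, or it may inspect `parseInt(units)`. The first version converts the patterns $xy$ and $y$, and the second converts $xy$ and $x$. In the binary setting of this paper, the first choice gives a PSPACE-complete fragment and the second an undecidable one.

Berzish et al. [4] classified string theories with regular membership by the operations they allow. For complement-free expressions, they obtained PSPACE-completeness with lengths and concatenation, and also with conversion alone. Building on [6], they showed that the combination of all three is undecidable. They left two theories open.

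The first has lengths and conversion but no concatenation. Draghici, Haase and Manea [7] decided it in EXPSPACE (see also [18]). The second has concatenation and conversion but no lengths. It expresses "$n=m2^k$ for some $k$", so its undecidability can be read off a theorem of Pheidas [17]. This also follows from the recent undecidability of word equations with length constraints [10, 15].

Some special cases are understood. Wu et al. [19] decide constraints with conversion whose variables range over flat languages. Barceló, Figueira and Libkin [3] show that one cannot decide whether a synchronous relation meets the suffix relation, which is essentially the mirror image of the pair $xy,x$. The straight-line and chain-free fragments [14, 1] restrict concatenation syntactically, but have no conversion predicate. To our knowledge, the sets of patterns that can safely be converted have not been classified.

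We give such a classification. Write the converted words one below the other, aligned at their last digits, and link two columns if they contain the same letter of the same variable. Suppose that we disregard constant shifts and variables of polynomial growth. If the connected components then have bounded size, satisfiability is PSPACE-complete for complement-free expressions, even with lengths. Otherwise it is undecidable, even when the input uses no lengths. This holds under every fixed satisfiable side condition built from membership and length constraints.

For unconstrained variables the answer is short. *Erase the terminals, and cancel the longest common suffix of each pair of patterns. The fragment is decidable exactly if, for every pair, the two remainders share no variable and at least one of them repeats no variable.* For example, $\{xx,yyx\}$ is decidable and $\{xxx,yyx\}$ is not.

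## 2 Preliminaries

As in [7], the terminal alphabet is $A=\{0,1\}$. We write $\mathrm{val}(w)$ for the number with binary representation $w$. Leading zeros are allowed, and $\mathrm{val}(\varepsilon)=0$. The digit positions, or *columns*, are numbered $0,1,\dots$ from the right. A *pattern* is a word over terminals and string variables, and $|\alpha|_x$ counts the occurrences of $x$ in $\alpha$. Assignments $h$ may use the empty word, and they extend to patterns as morphisms.

A *formula* is a Boolean combination of three kinds of atoms:

- memberships $\alpha\in R$, where $R$ is a regular expression;
- linear inequalities, with binary coefficients, over integer variables and terms $\mathrm{len}(\alpha)$;
- conversions $\mathrm{numstr}(t,\alpha)$, stating that the integer term $t$ equals $\mathrm{val}(h(\alpha))$.

We name theories as in [4]. The subscripts $s$ and $e$ denote expressions without and with complement. The subscripts $l$, $n$ and $c$ allow length, conversion and concatenation. Linear arithmetic on integer variables is available in $\mathcal A_{sn}$ and $\mathcal A_{snc}$ too, as it is in [4].

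A pattern is *converted* in a formula if it is an argument of $\mathrm{numstr}$. An *occurrence* $o$ of a symbol $s$ in a set $P$ of patterns is a factorisation $\alpha=\alpha's\gamma_o$ of some $\alpha\in P$. We write $r$ for the total number of occurrences in the set under discussion.

A language is *flat* if it has the form $u_0v_1^*u_1\cdots v_k^*u_k$ for words $u_i,v_i$ and $k\ge0$. A non-empty regular language $L$ is *thick* if there are words $v\ne v'$ of equal length such that every word of $L$ has a factorisation $uu'$ with $u\{v,v'\}^*u'\subseteq L$. Flat languages grow polynomially, and thick ones exponentially.

## 3 From Conversions to Frames

We separate the conversions that a program performs, and what is known about their arguments, from the property to be checked.

**The resulting fragments.** A *frame* $F=(P,\psi)$ consists of a finite set $P$ of patterns and a satisfiable formula $\psi$ of $\mathcal A_{elc}$. Let $X$ be the set of string variables of $P$ and $\psi$. An *instance* of $F$ is a formula $\varphi$ that shares no integer variable with $\psi$, and in which every converted pattern belongs to $P$ or is a single variable outside $X$. Membership and length atoms may contain arbitrary patterns.

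For a theory $\mathcal A$, the problem $\mathrm{Sat}(F,\mathcal A)$ asks whether $\psi\wedge\varphi$ is satisfiable, given an instance $\varphi$ in $\mathcal A$.

**Width.** Let $h$ be an assignment for a formula. The graph $G(h)$ has the columns as its vertices. For any two occurrences $o\neq o'$ of a variable $x$ in the set of converted patterns, it has the edges
$$\{\,|h(\gamma_o)|+i,\ |h(\gamma_{o'})|+i\,\},\qquad 0\le i<|h(x)|.$$
The *width* of $h$ is the size of a largest component. Graphs of this kind are familiar from the method of filling positions in word equations [13].

Width alone does not determine decidability. The set $\{x1,x\}$ has assignments of arbitrarily large width, although $\mathrm{val}(x1)=2\,\mathrm{val}(x)+1$. Links are also harmless when the length of a variable determines its content. The next definition discards both effects.

**Bounded frames.** A *cell* $C$ consists of a flat or thick language $L_x$ for each $x\in X$, a vector $b\in\mathbb N^X$, and a finitely generated submonoid $M\subseteq\mathbb N^X$. We require that $L_x$ has a word of length $b_x+\ell_x$ for all $x\in X$ and $\ell\in M$. An assignment of $X$ *lies in* $C$ if $h(x)\in L_x$ for all $x$ and its length vector belongs to $b+M$. We call $C$ a *cell of $\psi$* if all these assignments extend to solutions of $\psi$. Finitely many cells of $\psi$ cover its solutions (Lemma 3).

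For $\ell\in\mathbb N^X$ put $\ell(\gamma)=\sum_x|\gamma|_x\ell_x$, so that terminals count zero. For $\ell\in M$, the graph $G_C(\ell)$ on $\mathbb N$ has the edges
$$\{\,\ell(\gamma_o)+i,\ \ell(\gamma_{o'})+i\,\},\qquad 0\le i<\ell_x, \tag{1}$$
for all occurrences $o\ne o'$ in $P$ of a variable $x$ with $L_x$ thick. The cell is *bounded* if one number bounds the component sizes of all $G_C(\ell)$ with $\ell\in M$. The frame is *bounded* if every cell of $\psi$ is bounded.

For example, let $P=\{xy,x\}$. The only edges are $\{i,i+\ell_y\}$ for $i<\ell_x$. If $\psi$ is $\mathrm{len}(x)\le100\,\mathrm{len}(y)$, every cell satisfies $\ell_x\le100\,\ell_y$, so components have at most 101 columns. If $\psi$ is $\mathrm{len}(y)\le\mathrm{len}(x)$, the vectors $(\ell_x,\ell_y)=(n,1)$ show that the frame is unbounded.

## 4 Decidability of the Fragments

This section states the results and explains their ideas. Full proofs are in Appendix A. Table 1 lists similar frames on opposite sides of the boundary.

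| PSPACE-complete | Undecidable |
|---|---|
| $\{xy,y\}$ | $\{xy,x\}$ |
| $\{xz,yz\}$ | $\{zx,zy\}$ |
| $\{xx,y\}$ | $\{xx,yy\}$ |
| $\{xx,yyx\}$ | $\{xxx,yyx\}$ |
| $\{xy,x\}$ with $x\in(01)^*$ | $\{xy,x\}$ with $y\in0^*$ |
| $\{xy,x\}$ with $\mathrm{len}(x)\le100\,\mathrm{len}(y)$ | $\{xy,x\}$ with $\mathrm{len}(y)\le\mathrm{len}(x)$ |

**Table 1.** The status of some frames, for both $\mathcal A_{snc}$ and $\mathcal A_{slnc}$.

We start with an algorithm that applies to arbitrary formulae.

**Theorem 1.** *Given a formula $\varphi$ of $\mathcal A_{slnc}$ and $N\ge1$, one can decide in space polynomial in $|\varphi|+N$ whether $\varphi$ has a solution of width at most $N$.*

We cut the columns along the components of the variable boundaries, as one does for systems of interval isometries with finite orbits [9]. This gives polynomially many segments, and an automaton can read linked segments in parallel.

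The difficulty is that the length of a segment may also occur as a number whose digits are spread over several segments. Following an idea of [7], we require the length and the number to agree only modulo some integer, and then repair the difference by pumping. Successive powers of one suitably chosen integer can serve as the moduli, which keeps their bit size polynomial. The case $N=1$ covers $\mathcal A_{sln}$, for which [7] gives exponential space.

Our main result is the following.

**Theorem 2.** *Let $F$ be a frame.*

1. *If $F$ is bounded, then $\mathrm{Sat}(F,\mathcal A)$ is PSPACE-complete for $\mathcal A_{snc}$ and $\mathcal A_{slnc}$, and decidable for $\mathcal A_{enc}$ and $\mathcal A_{elnc}$.*
2. *If $F$ is unbounded, then $\mathrm{Sat}(F,\mathcal A)$ is undecidable for all four theories.*

For the first part, we move constant shifts into the arithmetic and replace repeated flat variables by copies of equal length. Theorem 1 then applies.

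For the second part, a large component contains a long path. Scaling the length vector turns each edge of this path into a block that can hold a Turing machine configuration. Consecutive blocks have copies in almost the same columns, where arithmetic can check one computation step. The instance does not need to know the path: it only demands that every non-halting configuration has a successor.

Next, suppose that $\psi=\bigwedge_{x\in X}x\in R_x$. Call $x$ *infinite* if $L(R_x)$ is infinite, and *rich* if $L(R_x)$ contains a thick language. Both properties are decidable (see Lemma 3).

**Theorem 3.** *Such a frame is bounded if and only if both conditions below hold.*

- **(A1)** *If $o,o'$ are occurrences of a rich variable $x$ with $|\gamma_o|_x=|\gamma_{o'}|_x$, then $|\gamma_o|_y=|\gamma_{o'}|_y$ for every infinite variable $y$.*
- **(A2)** *There are no $\alpha,\beta\in P$ and rich $x,y$ with $|\alpha|_x\ge|\beta|_x+2$ and $|\beta|_y\ge|\alpha|_y+2$.*

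*In that case all components have at most $2^r$ columns. If all variables are rich, the two conditions are equivalent to the suffix test of Section 1.*

Call a formula *aligned* if its set of converted patterns passes the suffix test. This can be checked in polynomial time. By Theorems 2 and 3, admitting all instances of any one further set of patterns, with unconstrained variables, destroys decidability. When the patterns are part of the input, the cost rises by one exponential.

**Theorem 4.** *Satisfiability of aligned formulae is EXPSPACE-complete, both in $\mathcal A_{snc}$ and in $\mathcal A_{slnc}$.*

The lower bound uses repeated doubling of a word, as does the one for straight-line constraints in [14].

## 5 Conclusion

For a fixed frame and complement-free expressions, converting concatenations is either no harder than regular membership or undecidable. Allowing the length function in the instances does not move this boundary. For variables with individual regular domains, the boundary can be read off the patterns. The dichotomy also holds for frames with length constraints, but we do not know whether boundedness of such frames is decidable.

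## References

1. Abdulla, P.A., Atig, M.F., Diep, B.P., Holík, L., Janků, P.: Chain-free string constraints. ATVA (2019)
2. Abdulla, P.A., et al.: Efficient handling of string-number conversion. PLDI (2020)
3. Barceló, P., Figueira, D., Libkin, L.: Graph logics with rational relations. Log. Methods Comput. Sci. 9(3) (2013)
4. Berzish, M., Day, J.D., Ganesh, V., Kulczynski, M., Manea, F., Mora, F., Nowotka, D.: String theories involving regular membership predicates: From practice to theory and back. arXiv:2105.07220 (2021)
5. Büchi, J.R.: Weak second-order arithmetic and finite automata. Z. Math. Logik Grundlagen Math. 6 (1960)
6. Day, J.D., Ganesh, V., He, P., Manea, F., Nowotka, D.: The satisfiability of extended word equations: The boundary between decidability and undecidability. arXiv:1802.00523 (2018)
7. Draghici, A., Haase, C., Manea, F.: Semënov arithmetic, affine VASS, and string constraints. STACS (2024)
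8. van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory (1997)
9. Gaboriau, D., Levitt, G., Paulin, F.: Pseudogroups of isometries of ℝ and Rips' theorem on free actions on ℝ-trees. Israel J. Math. 87 (1994)
10. Gambhir, S.: Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897 (2026)
11. Ginsburg, S., Spanier, E.H.: Semigroups, Presburger formulas, and languages. Pacific J. Math. 16 (1966)
12. Havlena, V., Holík, L., Lengál, O., Síč, J.: Cooking string-integer conversions with noodles. SAT (2024)
13. Karhumäki, J., Mignosi, F., Plandowski, W.: The expressibility of languages and relations by word equations. J. ACM 47(3) (2000)
14. Lin, A.W., Barceló, P.: String solving with word equations and transducers: Towards a logic for analysing mutation XSS. POPL (2016)
15. Mansutti, A., Starchak, M.: Undecidability of word equations with length constraints via a ternary Euclidean algorithm. arXiv:2612.41401
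16. Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular expressions with squaring requires exponential space. SWAT (1972)
17. Pheidas, T.: An undecidability result for power series rings of positive characteristic. Proc. Amer. Math. Soc. 99 (1987)
18. Starchak, M.R.: Quantifier elimination for regular integer linear-exponential programming. LICS (2025)
19. Wu, H., Chen, Y.-F., Wu, Z., Xia, B., Zhan, N.: A decision procedure for string constraints with string/integer conversion and flat regular constraints. Acta Informatica 61 (2024)

## A Proofs

### A.1 Solutions of bounded width

We first normalise $\varphi$ without changing widths. Replace each terminal occurrence in a converted pattern by a fresh variable constrained to that letter. For each variable $x$ that appears in no converted pattern, add a conjunct $\mathrm{numstr}(t,x)$ with $t$ fresh.

A *layout* consists of *segments* $1,\dots,K$, a partition of them into *classes* $1,\dots,m$ of size at most $N$, and a possibly empty interval $J_o$ of segments for each occurrence $o$. It must satisfy two conditions.

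- The intervals of each converted pattern, taken from right to left, are consecutive and start at segment 1.
- If $o,o'$ are occurrences of the same variable, then $|J_o|=|J_{o'}|$, and the $i$-th segments of $J_o$ and $J_{o'}$ belong to the same class.

An assignment *fits* the layout if the classes can be given lengths such that, when the segments are laid out from column 0, each occurrence $o$ covers exactly the segments in $J_o$.

**Lemma 1.** *An assignment has width at most $N$ if and only if it fits a layout with $K\le(r+1)N$. The last segment can be taken to form its own class, to lie in no $J_o$, and to be arbitrarily long.*

*Proof.* If $h$ fits a layout, every edge joins corresponding columns of two segments of one class. So its width is at most $N$.

Conversely, each occurrence covers a half-open interval of columns. Together with 0, these intervals have at most $r+1$ endpoints. Let $Z$ be the union of the components of these points, so that $|Z|\le(r+1)N$. Take any $H>\max Z$ and cut $[0,H)$ before each element of $Z$.

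Every occurrence then covers a union of segments. The translation between two occurrences of a variable preserves membership in $Z$ in both directions, so it maps segments onto segments. Put two segments in one class if their first columns are connected. Each class has at most $N$ members, all of equal length. The last segment starts at the largest endpoint, which is an isolated vertex. ∎

**The automata.** Guess a layout, and guess truth values for the atoms that make $\varphi$ true. Build an NFA without $\varepsilon$-transitions for each regular expression. For each variable $x$, guess the Boolean transition matrices of $h(x)$ in these NFAs. Check that they give the membership atoms their guessed values.

Introduce an unknown $v_\alpha$ for the value of each converted pattern $\alpha$, and an unknown $n_c$ for the length of each class $c$. Every term $\mathrm{len}(x)$ becomes a sum of unknowns $n_c$. Write integers as differences of natural numbers, guess the direction of each disequality, and add slack variables. The arithmetic and conversion literals now form a system of linear equations over $\mathbb N$.

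An automaton $\mathcal B$ reads the digits of all unknowns, column by column from column 0. Its transitions may depend on the current segment. It performs four tasks.

- For each equation $a\cdot u=b$ it keeps a carry, initially $-b$. On a column $d$, the carry $s$ becomes $(s+a\cdot d)/2$, which must be an integer. The final carry must be 0.
- It checks that $v_\alpha$ has only zeros beyond the segments of $\alpha$.
- It verifies the matrices of each variable on one fixed occurrence.
- It keeps a *flag* $f_c$ for each class. A flag may be raised at any time, including the start, and is never lowered. Once $f_c$ is raised, all further digits of $n_c$ must be 0.

Its states have polynomially many bits.

Choose boundary states $q_0,\dots,q_K$, with $q_0$ initial and $q_K$ final. The automaton $\mathcal B_c$ runs one copy of $\mathcal B$ for each segment $i$ of class $c$, in parallel, from $q_{i-1}$ to $q_i$. It also checks that corresponding digits in two occurrences of a variable agree. Let $Q=2^\kappa\ge2$ bound the number of states of every $\mathcal B_c$, with $\kappa$ polynomial in $|\varphi|+N$.

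A *run* is a choice of boundary states together with an accepting path $\rho_c$ in each $\mathcal B_c$. Let $\lambda_c$ be the length of $\rho_c$. Assembling the segments gives a word accepted by $\mathcal B$, and hence values $n_c$. The run is *exact* if $n_c=\lambda_c$ for all $c$.

An exact run yields a solution of $\varphi$ that fits the layout. Conversely, a solution of width at most $N$ yields an exact run for suitable guesses, once the last segment is long enough to accommodate all digits.

Put $\delta=(m\kappa+2)^2$ and $\theta=\kappa+m(Km+2)\delta+m+4$.

**Lemma 2.** *An exact run exists if and only if, after renumbering the classes, there are a run, an index $0\le k\le m$ and an integer $1\le D\le2^\delta$ such that:*

- *(a) $p-1$ divides $D$ for every prime $p$ dividing $D$;*
- *(b) $\lambda_c\le2^\theta$ for all $c$, and $n_c=\lambda_c$ for $c>k$;*
- *(c) for $c\le k$, we have $n_c\ge2^\theta$ and $n_c\equiv\lambda_c\pmod{D^c}$;*
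- *(d) for $c\le k$, the path $\rho_c$ visits a state $s_c$ in which every copy of $\mathcal B$ has $f_c,\dots,f_m$ raised, and $s_c$ lies on a cycle of $\mathcal B_c$ whose length $d_c\ge1$ divides $D$.*

*Proof.* We use the following fact: the order of an invertible affine map of $\mathbb Z/p^e$ divides $(p-1)p^e$. Indeed, its $(p-1)$-th power is $g(z)=az+b$ with $a\equiv1\pmod p$. Then $g^{p^e}(z)-z=S\cdot((a-1)z+b)$, where
$$S=\sum_{i<p^e}a^i=\prod_{i<e}\sum_{j<p}a^{jp^i}\equiv0\pmod{p^e}.$$

*From (a)–(d) to an exact run.* For $c=k,k-1,\dots,1$, insert $t=(n_c-\lambda_c)/d_c$ copies of the cycle at $s_c$. We show that this makes class $c$ exact, keeps the classes above $c$ exact, and preserves (b)–(d) for the classes below $c$.

By (b)–(d), $t$ is a non-negative multiple of $D^{c-1}$. The insertion changes $\lambda_c$ to $n_c$ and changes no other path length. Because of the flags, it inserts only leading zeros into $n_c,\dots,n_m$, so these values stay the same.

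Let $j<c$. Inserting digits cannot decrease $n_j$. Since $n_c\ge2^\theta$ and $f_c$ is raised at every insertion point, the first $\theta$ columns are untouched. As $D^j\le2^\theta$, the value $n_j$ is preserved modulo the largest power of 2 dividing $D^j$.

Now let $p^e$ be an odd prime power dividing $D^j$. By (a), $(p-1)p^e$ divides $t$. The value $n_j$ is obtained from 0 by applying the maps $z\mapsto2z+\text{digit}$, most significant digit first. Each insertion contributes the $t$-th power of an invertible affine map, which is the identity modulo $p^e$. Hence $n_j$ is preserved modulo $D^j$.

*From an exact run to (a)–(d).* Number the classes so that $\lambda_1\ge\dots\ge\lambda_m$, and let $k$ count those with $\lambda_c\ge2^\theta$. Raise each flag as early as possible, adjusting the boundary states accordingly.

Let $c\le k$. After $\lfloor\log_2\lambda_c\rfloor+1$ steps of $\rho_c$, the flags $f_c,\dots,f_m$ are raised in every copy. At least $\lambda_c/2\ge Q$ steps remain, so they contain a cycle of length $d_c\le Q$ at some state $s_c$.

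Let $d=\prod_{c\le k}d_c\le2^{m\kappa}$, and let $D$ be the product of $d$ and all its iterates under Euler's totient function. The totient of a number above 2 is even, and the totient of an even number is at most half of it. So the iterates reach 1 within $m\kappa+1$ steps, and $D\le2^\delta$. If a prime $p$ divides one term of the product, then $p-1$ divides the next. Thus (a), (c) and (d) hold.

It remains to shorten $\rho_1,\dots,\rho_k$. In each $\rho_c$, *protect* the first $\theta$ steps, one step leaving $s_c$, and every step that reads the leading 1 of one of $n_1,\dots,n_k$. Label time $t$ of $\rho_c$ by its state and by the residues modulo $D^m$ of:

- the numbers $t$ and $2^t$;
- for every segment of the class and every $j$, the value of the digits of $n_j$ read so far in that segment.

There are at most $Q'=QD^{m(Km+2)}\le2^{\theta-m-4}$ labels. Whenever two times have the same label and no protected step lies between them, delete the steps between them. This preserves $\lambda_c$, $2^{\lambda_c}$ and all segment values modulo $D^m$, and therefore preserves every $n_j$ modulo $D^m$.

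The first $\theta$ columns survive, as do the leading ones of $n_1,\dots,n_k$. So $n_j$ is unchanged for $j>k$, and remains at least $2^\theta$ for $j\le k$. When no further deletion is possible, $\lambda_c\le\theta+(m+2)Q'\le2^\theta$. ∎

*Proof of Theorem 1.* Guess the data used to define the automata, the order of the classes, and $k$, $D$ and all $\lambda_c$. Guess the paths and cycles step by step, using binary counters. For each segment and each $j$, store the value of the digits of $n_j$ in that segment in two forms: modulo $D^m$, and capped at $2^{\theta+1}$. Together with the $\lambda_c$, these determine $n_j\bmod D^m$ and $\min(n_j,2^{\theta+1})$. Hence (a)–(d) can be verified in polynomial space. Savitch's theorem removes the non-determinism. ∎

### A.2 Bounded frames

**Lemma 3.** *Every regular language is effectively a finite union of flat and thick languages. The solutions of $\psi$, restricted to $X$, form a finite union of cells of $\psi$.*

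*Proof.* Call a state of a DFA *branching* if two distinct words of equal length loop at it. The accepted words whose runs visit a given branching state form a thick or empty language.

At a non-branching state $q$, any two loops commute, so all loops are powers of one word. By determinism, their exponents are closed under non-negative differences. The loops therefore form a language $v_q^*$. Now take an accepting run that avoids branching states, and repeatedly split it at the last visit to its current state. This places its word in a language $v_{q_1}^*a_1v_{q_2}^*\cdots v_{q_k}^*$ of accepted words, with distinct $q_i$. There are finitely many such languages.

For the second claim, take a morphism into a finite monoid that recognises all expressions of $\psi$. Decompose the preimage of each element as above. A choice of one piece $L_x$ for each variable fixes the truth of all membership atoms. The length vectors of the solutions with $h(x)\in L_x$ are then Presburger-definable. By [11], every Presburger-definable subset of $\mathbb N^X$ is a finite union of sets $b+M$ with $M$ finitely generated. Each of these gives a cell of $\psi$. ∎

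*Proof of Theorem 2(1).* By Lemma 3, it suffices to search for a solution of $\varphi$ in one fixed cell $C$. Let $N$ bound its components. Add conjuncts stating that $x\in L_x$ and $\mathrm{len}(x)=b_x+\ell_x$ for all $x\in X$, and that $\ell\in M$, using fresh integer variables. Then make the following substitutions.

- If $L_x$ is thick, guess a word $w_x$ of length $b_x$ and replace $x$ by $x'w_x$. The new variable $x'$ has length $\ell_x$.
- If $L_x=u_0v_1^*\cdots v_k^*u_k$, replace $x$ by $u_0s_1u_1\cdots s_ku_k$, with fresh variables $s_i\in v_i^*$.

Fix $\alpha\in P$. Consider a position $j$ of the substituted pattern, with symbol $s$ and following suffix $\gamma$. If $s$ is some $s_i$, let $y_j$ be a fresh variable with $y_j\in v_i^*$ and $\mathrm{len}(y_j)=\mathrm{len}(s_i)$. Otherwise let $y_j=s$. In both cases $h(y_j)=h(s)$.

If $s=x'$ comes from the occurrence $o$ of $x$ in $\alpha$, put $c_j=|h(\gamma)|-\ell(\gamma_o)$. This is a constant: it equals $b_x+b(\gamma_o)$ plus the number of terminals in $\gamma_o$. For all other positions put $c_j=0$. With fresh variables $z_j,m_j$, add the conjuncts
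$$z_j\in0^*,\qquad \mathrm{len}(z_j)=\mathrm{len}(\gamma)-c_j,\qquad \mathrm{numstr}(m_j,y_jz_j).$$
Then $\mathrm{val}(h(\alpha))=\sum_j2^{c_j}m_j$, so each conversion of $\alpha$ can be replaced by a linear equation. Do this for all $\alpha\in P$.

In the resulting formula, only the variables $x'$ can have several occurrences in the set of converted patterns. Their offsets are the numbers $\ell(\gamma_o)$. So every solution has graph $G_C(\ell)$ and width at most $N$, and Theorem 1 gives the PSPACE bound. Complements can be eliminated effectively, which gives decidability for $\mathcal A_{enc}$ and $\mathcal A_{elnc}$.

For hardness, take the instance $\neg(z\in R)$ with $z\notin X$. It expresses that $L(R)\ne A^*$, which is PSPACE-hard to decide [16]. ∎

### A.3 Unbounded frames

Identify a natural number with the finite set of columns in which it has a 1. The following lemma is a variant of the usual arithmetisation of automata.

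**Lemma 4.** *Every relation on numbers that is definable in weak monadic second-order logic over $(\mathbb N,<)$ is effectively a projection of the solution set of an $\mathcal A_{sn}$ formula.*

*Proof.* The condition $n\in\mathrm{val}(L)$ is expressible for every regular $L$. We first express *column conditions*: all columns of $(n_0,\dots,n_{k-1})$ belong to a given set $T\subseteq\{0,1\}^k$ containing the zero vector. Write $n_i=\sum_{j<k}2^jn_{ij}$ with $n_{ij}\in\mathrm{val}((0^{k-1}A)^*)$. The base-$2^k$ digits of $\sum_i2^in_{ij}$ are the columns $j,j+k,\dots$ of the tuple. So we require each of these $k$ sums to lie in $\mathrm{val}(T^*)$, reading the vectors of $T$ as words.

By Büchi's theorem [5], the given relation is effectively recognised by a DFA that reads the columns from column 0, with any number of leading zeros. Take $e\in\mathrm{val}(10^*)$ larger than all arguments $n_i$. For each state $q$, take a number $s_q$ that records the times at which the run is in $q$. In each column where $2e-1$ has a 1, require the following.

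- Exactly one $s_q$ has a 1.
- If the number 1 has a 1 there, then $q$ is initial. Otherwise $q$ is the successor of the state shown by the numbers $2s_{q'}$, under the letter shown by the numbers $2n_i$.
- If $e$ has a 1 there, then $q$ is final.

This is a column condition, and it describes exactly the accepting runs. ∎

Fix an unbounded cell $C$ of $\psi$, and call a variable $x$ thick or flat according to $L_x$. For each thick $x$, choose a word $u_xu'_x$ of length $b_x$ with $u_x\{v_x,v'_x\}^*u'_x\subseteq L_x$, where $v_x\ne v'_x$ have equal length. Since the instance cannot use lengths, we need codes that can be located without them.

**Lemma 5.** *For every finite alphabet $\Gamma$ one can compute distinct words $e_x(g)\in\{v_x,v'_x\}^*$ of a common length $B$, for thick $x$ and $g\in\Gamma$, with the following property. Suppose that $h(x)\in u_xe_x(\Gamma^*)u'_x$ for thick $x$ and $h(y)\in L_y$ for flat $y$. Then, for all $j$ and $\alpha\in P$, code words occur in $0^jh(\alpha)$ only at the places given by these factorisations.*

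*Proof.* Consider the words $0^jw$, where $w$ is a product of at most $2r$ pieces. Each piece is a terminal, some $u_x$ or $u'_x$, or a word of some flat $L_y$. Let $E$ be the set of their factors. It is regular and has polynomially many words of each length. It contains every factor of $0^jh(\alpha)$ that avoids the intended code words.

Take $B=3B'$, where $B'$ is a multiple of every $|v_x|$, and let $c=\max|v_x|$. Choose all blocks of all code words independently and uniformly from the respective sets $\{v_x,v'_x\}$. A *window* is an interval of $B'$ positions in a code word. It contains at least $B'/c-2$ whole blocks. So it spells any given word with probability at most $2^{2-B'/c}$.

The same bound holds for the probability that two distinct windows spell the same word. To see this, write the code words in a row and expose the blocks from left to right. For each whole block of the later window, at most one value is compatible with equality, even if the windows overlap.

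By a union bound, for large $B'$ there is a choice in which all windows spell different words and none of these belongs to $E$. Such a choice can be found by search.

An unintended occurrence of a code word would split into at most three parts, each lying in $E$ or inside an intended code word. One part has length at least $B'$, so it does not lie in $E$. It therefore lies inside an intended code word. Uniqueness of windows forces the two occurrences to coincide, a contradiction. ∎

*Proof of Theorem 2(2).* We reduce from the halting problem on the empty tape. Let $\mathcal M$ be a deterministic Turing machine with a one-way infinite tape. By adding a step counter, we may assume that its computation never repeats a configuration. Write configurations as words over an alphabet $\Delta$, padded with any number of blanks. Write $c\vdash c'$ if $|c|=|c'|$ and $c'$ follows from $c$ in one step. A finite automaton reading pairs of letters recognises this relation.

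*The instance.* Let $\Gamma$ consist of $\Delta$, the symbols $]$, $\diamond$ and $\#$, and a symbol $[_o$ for every occurrence $o$ in $P$. A *record* of a thick variable $x$ is a word $[_o\,c\,]$, where $o$ is an occurrence of $x$ and $c\in\Delta^+$. Let $S_x$ contain $\varepsilon$ and all words $w\#$, where $w$ is a product of records of $x$ and symbols $\diamond$. Using the codes of Lemma 5, impose
$$x\in u_xe_x(S_x)u'_x\ \ (x\text{ thick}),\qquad y\in L_y\ \ (y\text{ flat}),\qquad \mathrm{numstr}(n_\alpha,\alpha)\ \ (\alpha\in P).$$
A record $[_o\,c\,]$ in $h(x)$ has one *copy* in each occurrence of $x$. Call its copy in $o$ *active*.

For an occurrence $o$ of a thick variable $x$, let $\tau_o$ be $|u'_x|+b(\gamma_o)$ plus the number of terminals in $\gamma_o$. Put $\tau=\max_o\tau_o$. We add two requirements.

1. Some copy of a record contains an initial configuration.
2. For every active copy whose content $c$ is not a halting configuration, there is a copy of a record with content $c'$ such that $c\vdash c'$ and the right ends of the two copies are at most $\tau$ columns apart.

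Both are weak monadic second-order properties of $(n_\alpha)_{\alpha\in P}$. Indeed, by Lemma 5 the code words, and hence the copies, can be recognised from the digits. A copy lies in the $j$-th occurrence of $x$ from the left of its pattern exactly if $j-1$ words $e_x(\#)$ stand to its left. In requirement 2, corresponding code words of the two copies are displaced by one of finitely many constants, so the automaton for $\vdash$ can be simulated. Lemma 4 therefore gives an instance $\varphi$ in $\mathcal A_{snc}$.

*If $\psi\wedge\varphi$ is satisfiable, then $\mathcal M$ halts.* Every record has an active copy. Starting from requirement 1 and repeatedly applying requirement 2, we follow the computation of $\mathcal M$ through configurations of one fixed length. No configuration repeats, so we reach a halting one.

*If $\mathcal M$ halts, then $\psi\wedge\varphi$ is satisfiable.* Let $c_0\vdash\dots\vdash c_T$ be the computation, with all configurations of length $w$. The graphs $G_C(\ell)$ have degree at most $r^2$ and arbitrarily large components. So for some $\ell\in M$ there is a shortest path with exactly $T+1$ edges.

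By (1), edge $j$ of this path comes from a pair $\sigma_j=(x,i)$ with $i<\ell_x$. These pairs are distinct, because the columns belonging to one pair form a clique. For $j<T$, choose an occurrence $o_j$ of this $x$ such that $\ell(\gamma_{o_j})+i$ is the common endpoint of edges $j$ and $j+1$. Let $o_T$ be any occurrence of the variable of $\sigma_T$.

Put $W=w+3$. For each thick $x$, form a word of $\ell_x$ blocks of $W$ letters, numbered from the right starting at 0. Block $i$ is $[_{o_j}c_j]\diamond$ if $(x,i)=\sigma_j$, and $\diamond^W$ otherwise. If this word is non-empty, replace its last letter by $\#$. Encode it with $e_x$ and place it between $u_x$ and $u'_x$ to obtain $h(x)$. For flat $y$, take any $h(y)\in L_y$ of length $b_y+BW\ell_y$.

The length vector of $h$ is $b+BW\ell$. So $h$ lies in $C$ and extends to a solution of $\psi$. In occurrence $o$, block $i$ has its right end in column
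$$BW\,(\ell(\gamma_o)+i)+\tau_o.$$
Hence, for $j<T$, the active copy of $c_j$ ends within $\tau$ columns of a copy of $c_{j+1}$. Both requirements hold. ∎

### A.4 The syntactic criterion

*Proof of Theorem 3.* Let $\ell\in\mathbb N^X$ vanish outside the infinite variables. Let $H(\ell)$ be the graph with the edges (1) for all rich variables. We first show that the frame is bounded exactly if the components of the graphs $H(\ell)$ are uniformly bounded.

In any cell of $\psi$, a variable with $\ell_x>0$ for some $\ell\in M$ is infinite. If $L_x$ is also thick, then $L(R_x)$ grows exponentially, so $x$ is rich by Lemma 3. Thus $G_C(\ell)$ is a subgraph of $H(\ell)$.

Conversely, choose in each domain a sublanguage $u\{v,v'\}^*u'$, $uv^*u'$ with $v\ne\varepsilon$, or $\{u\}$, according as the variable is rich, merely infinite, or neither. Let $g$ be a common multiple of the lengths $|v|$. These languages form a cell $C$ whose monoid consists of all the vectors $g\ell$. The graph $G_C(g\ell)$ consists of $g$ copies of $H(\ell)$, which proves the equivalence.

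*Necessity of (A1).* Suppose that $o,o',x,y$ violate (A1). Take $\ell_x=n$, $\ell_y=1$, and all other entries 0. The two occurrences cover intervals of length $n$, displaced by a fixed non-zero amount. So the components grow with $n$.

*Consequences of (A1).* From now on assume (A1), and let $\bar\alpha$ be the projection of $\alpha$ onto the rich variables. For occurrences $o,o'$ of a rich variable $x$, we claim that
$$|\gamma_o|_x=|\gamma_{o'}|_x\ \Longrightarrow\ \bar\gamma_o=\bar\gamma_{o'}. \tag{2}$$
We argue by induction on $|\bar\gamma_o|$. By (A1), the two words have the same letter counts, which settles the case of empty words. Otherwise write $\bar\gamma_o=z\eta$, and write $\bar\gamma_{o'}=\zeta z\eta'$ with no $z$ in $\zeta$. Then $|\eta|_z=|\eta'|_z$, so $\eta=\eta'$ by induction. Comparing lengths gives $\zeta=\varepsilon$.

For $\alpha,\beta\in P$, write $\bar\alpha=\alpha'\gamma$ and $\bar\beta=\beta'\gamma$, with $\gamma$ as long as possible. The remainders $\alpha',\beta'$ share no variable. Otherwise (2), applied to the rightmost occurrences of that variable in them, would give a longer common suffix. Consequently, (A2) says that for each pair, one of $\alpha',\beta'$ repeats no variable.

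If all variables are rich, then disjointness of the remainders also implies (A1). Indeed, two occurrences as in (A1) must then lie at the same place in $\gamma$. This proves the last assertion of the theorem.

*Necessity of (A2).* Suppose that $x$ is repeated in $\alpha'$ and $y$ in $\beta'$. Take $\ell_x=n$, $\ell_y=n+1$, and all other entries 0. Put $a=\ell(\gamma)$. For $0\le i<n-1$, the variable $y$ joins $a+i$ to $a+n+1+i$, and $x$ joins the latter column to $a+i+1$. So some component has at least $n$ columns.

*Sufficiency.* Assume both conditions and fix $\ell$. An *$x$-node* is a suffix of some $\bar\alpha$ that begins with $x$. By (A1), all occurrences giving the same node $\nu$ cover the same interval $I(\nu)=[\ell(\gamma_o),\ell(\gamma_o)+\ell_x)$. If $\nu$ is a proper suffix of $\mu$, then $I(\nu)$ lies entirely below $I(\mu)$. By (2), every $x$-node is a suffix of a unique longest one, $\mu_x$. Call the other $x$-nodes *inner*.

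The inner nodes form a chain under the suffix order. Suppose instead that an inner $x$-node and an inner $y$-node were incomparable. Choose $\alpha,\beta$ whose projections end in $\mu_x$ and $\mu_y$. Both inner nodes are longer than the common suffix $\gamma$. So $x$ is repeated in $\alpha'$ and $y$ in $\beta'$, contrary to (A2).

The intervals of the inner nodes are therefore disjoint. Define a partial map $f$ on columns that translates $I(\nu)$ onto $I(\mu_x)$ for each inner $x$-node $\nu$. Iterating $f$ passes through inner nodes of strictly increasing length. It stops at a column where $f$ is undefined, which we call the *root*.

Adjacent columns of $H(\ell)$ have the same root. Each inner node contributes a fixed translation, so a column is determined by its root and the set of inner nodes passed. Hence each component has at most $2^r$ columns. ∎

*Proof of Theorem 4.* For the upper bound, let $P$ be the set of converted patterns. Take the cell with all $L_x=A^*$, $b=0$ and $M=\mathbb N^X$. For this cell, the transformation in the proof of Theorem 2(1) takes polynomial time. By Theorem 3, we may then apply Theorem 1 with $N=2^r$.

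For the lower bound we use exponential corridor tiling, which is EXPSPACE-complete (see [8]). Its input consists of a number $n$ in unary, a set of tiles with horizontal and vertical compatibility relations, and prescribed first and last tiles. It asks whether some rectangle with rows of length $2^n$ can be tiled.

Put $\eta_n=y_n$ and $\eta_{i-1}=y_{i-1}y_{i-1}\eta_i$. The atoms
$$\mathrm{numstr}(m_i,1y_i\eta_i)\ \wedge\ \mathrm{numstr}(m_i,1\eta_{i-1}),\qquad1\le i\le n,$$
say that $y_i=y_{i-1}y_{i-1}$ for all $i$, and so $y_n=y_0^{2^n}$. Besides these patterns, we convert only $y_n$ and two fresh variables $z,z'$.

This set passes the suffix test. For each pair, either one remainder is empty, or one is $z$ or $z'$, or one is a single $y_i$ and the other contains only variables $y_j$ with $j<i$.

A *block* is a binary word of fixed length $B$ with three fields: a non-zero code for a tile or a separator, an $n$-bit *address*, and an $n$-bit *counter*. We impose the following conditions.

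1. The word $y_0$ consists of one or more rows of tile blocks with addresses $0,\dots,2^n-1$, followed by one separator block. All its counters are 0. Its first and last tiles are the prescribed ones, and its rows are horizontally compatible.
2. We have $z'\in(0^{B-n}A^n)^*$ and $\mathrm{val}(z)=\mathrm{val}(y_n)+\mathrm{val}(z')$.
3. The word $z$ is a sequence of blocks whose counters are $0,1,2,\dots$ modulo $2^n$.
4. Any two tile blocks of $z$ with counter 0 are vertically compatible, provided that no separator and no other block with counter 0 lies between them.

The violations of conditions 1, 3 and 4 are described by complement-free expressions of polynomial size. In particular, an incorrect increment is witnessed by one bit, the lower bits of its field, and the corresponding bit of the next block.

By conditions 2 and 3, the word $z$ is $y_n$ with its counters filled in. The number of blocks of $y_0$ is 1 modulo $2^n$. So in copy $j$ of $y_0$, for $0\le j<2^n$, the tiles with counter 0 are exactly those with address $-j\bmod2^n$. Over all copies, condition 4 therefore checks every vertical constraint. The formula is an aligned formula of $\mathcal A_{snc}$, and it is satisfiable exactly if a tiling exists. ∎
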